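# CLOSED-FORM MULTIPLIERS OVER THE STIEFEL MANIFOLD FORCE NESTED SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\ell_{2,1}$ regularized problems with orthogonality constraints, Xiao, Liu and Yuan found a closed-form Lagrangian multiplier and built an exact penalty function from it. We ask which other sparsity patterns allow this, among regularizers that apply a seminorm to each row. With sufficiently many rows, a Lipschitz closed-form multiplier forces a nested pattern: in a suitable orthonormal basis, the seminorm can fail to be differentiable only along the leading zero coordinates of its argument. This is sharp. Hierarchical group norms have a triangular multiplier formula, which yields an exact penalty function and an explicit proximal gradient method. We also characterize the seminorms for which every smooth objective admits an exact penalty with some continuous multiplier function. For group norms, both properties hold exactly when the groups form a chain. In particular, there is an $\ell_1$ regularized quadratic problem for which no continuously differentiable penalty term is exact.

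**Keywords** orthogonality constraint, Stiefel manifold, exact penalty function, structured sparsity, Lie algebra

**Mathematics Subject Classification** 49J52, 65K05, 90C26, 90C46

## 1. Introduction

### 1.1. Problem Description

We consider the composite problem

$$\min_{X\in\mathbb R^{n\times p}}\ F(X):=f(X)+r(X)\quad\text{s.t.}\quad C(X):=X^\top X-I_p=0, \tag{1.1}$$

where $r(X)=\sum_{i=1}^n\gamma_i\,\phi(X_{i\cdot}^\top)$ and $X_{i\cdot}$ is the $i$-th row of $X$. Its feasible set is the Stiefel manifold $\mathcal S_{n,p}$.

**Assumption 1.1 (blanket assumption).** *We have $n\ge p\ge2$, the gradient $\nabla f$ exists and is locally Lipschitz, $\phi$ is a seminorm on $\mathbb R^p$, and all $\gamma_i$ are positive.*

**Example 1.2 (group norms).** Given a family $\mathcal G$ of subsets of $\{1,\dots,p\}$, let

$$\phi(x)=\sum_{g\in\mathcal G}\alpha_g\|x_g\|_2,\qquad\alpha_g>0. \tag{1.2}$$

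The single group $\{1,\dots,p\}$ gives the $\ell_{2,1}$ norm. The singletons give the $\ell_1$ norm, and both families together give the sparse group lasso.

**Example 1.3 (hierarchical sparsity).** Let $x_{[k]}$ be $x$ with its last $p-k$ entries set to zero. The norm

$$\phi(x)=\sum_{k=1}^p\alpha_k\|x_{[k]}\|_2,\qquad\alpha_k>0, \tag{1.3}$$

is one of the hierarchical penalties of [18, 8]. In sparse principal component analysis (PCA), it lets a variable stay out of the first few components and enter the later ones.

### 1.2. Existing Methods

The manifold proximal gradient method [3] applies to (1.1), but its subproblem generally needs inner iterations. For $\phi=\|\cdot\|_2$, Xiao, Liu and Yuan [15] avoid them. They show that the multiplier at any stationary point is

$$\Lambda(X)=\Phi(X^\top\nabla f(X))+\sum_i\gamma_i\Sigma(X_{i\cdot}^\top), \tag{1.4}$$

where $\Phi(M)=(M+M^\top)/2$, $\Sigma(x)=xx^\top/\|x\|_2$ and $\Sigma(0)=0$. Using the Lipschitz continuity of (1.4), they prove the exactness of a model of Fletcher's type [5], called PenC:

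$$\min_{X\in\mathcal M}\ h(X):=F(X)-\tfrac12\langle\Lambda(X),C(X)\rangle+\tfrac\beta4\|C(X)\|_{\rm F}^2. \tag{1.5}$$

We fix a compact convex set $\mathcal M$ containing $\Omega:=\{X:\|C(X)\|_{\rm F}\le1/2\}$, and call (1.5) *exact* if it has the same global minimizers as (1.1).

The extension to other regularizers is left open in [15]. The obstacle named in [16] is that $X^\top\partial r(X)$ is usually not a singleton. Constraint dissolving [7] bypasses multipliers by composing $r$ with a nonlinear map, at the price of losing its proximal structure.

Recent work provides sufficient conditions for explicit iterations. Si, Deng and Huang [12] analyze a single-loop ADMM under a condition that requires $\Phi(X^\top\partial r(X))$ to be a singleton on $\mathcal S_{n,p}$. They verify it for $\ell_{2,1}$ and show that it fails for $\ell_1$. The assumptions of [4] also cover $\ell_{2,1}$ on generalized Stiefel manifolds. Smooth exact penalties are commonly constructed under nondegeneracy conditions [6, 17], and Chen and Huang [2] show that the corresponding transversality can fail for $\ell_1$. The failure of these sufficient conditions does not rule out another multiplier formula or another penalty.

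### 1.3. Motivation and Our Contributions

Formula (1.4) raises the question: *which sparsity patterns are compatible with a closed-form multiplier?* By a closed form we mean any locally Lipschitz function of $X$ and $X^\top\nabla f(X)$.

For $n>p(p+1)/2$, we prove that only nested patterns are possible (Theorem 2.6). The reason is that a closed form makes $r$ differentiable along a whole Lie algebra of column operations. After a rotation, this algebra must contain all upper triangular matrices.

The full nested pattern does occur. Let $\Psi(M)$ be the symmetric matrix with the same upper triangle as $M$, including the diagonal. For the norm (1.3), the multiplier is

$$\Lambda(X)=\Psi(X^\top\nabla f(X))+\sum_{i,k}\gamma_i\alpha_k\,\Sigma\big((X_{i\cdot}^\top)_{[k]}\big). \tag{1.6}$$

Here $\Phi(X^\top\partial r(X))$ is not a singleton at $X=[I_p;0]$, so this norm is covered by neither [15] nor [12].

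We then allow $\Lambda$ in (1.5) to be any continuous function, chosen with full knowledge of $f$. For $n\ge p(p+3)/2$, we give a necessary and sufficient condition on $\phi$ for an exact model to exist for every $f$. For group norms this extra freedom gains nothing: the groups must still form a chain (Corollary 2.15). Thus PenC extends to hierarchical norms, and it cannot be extended to $\ell_1$ or to the sparse group lasso.

### 1.4. Notations

We write $\mathbb S^p$ for the symmetric $p\times p$ matrices and $E_{ij}$ for the matrix units. Unmarked norms and inner products are Euclidean or Frobenius, and $\|\cdot\|_2$ on matrices is the spectral norm. We set $t_\pm=\max\{\pm t,0\}$. As in [9], the nonsmooth directions of $\phi$ are described by

$$V(x):=\operatorname{span}\big(\partial\phi(x)-\partial\phi(x)\big).$$

Every $d\in\partial\phi(x)$ satisfies $d^\top x=\phi(x)$ and $|d^\top y|\le\phi(y)$ for all $y$. In particular, $V(x)\perp x$. Also $\partial\phi(tx)=\partial\phi(x)$ for $t>0$.

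### 1.5. Organization

Section 2 studies multiplier formulas and exact penalty functions. Section 3 treats the resulting algorithm, and Section 4 concludes.

## 2. Model Analyses

### 2.1. Optimality Conditions

A point $X\in\mathcal S_{n,p}$ is *stationary* for (1.1) if it has a *multiplier*, that is, a matrix $\Lambda\in\mathbb S^p$ with

$$X\Lambda\in\nabla f(X)+\partial r(X). \tag{2.1}$$

Every local minimizer is stationary [3].

**Definition 2.1.** *The regularizer $r$ has a **closed-form multiplier** if there is a locally Lipschitz map $\Theta:\mathcal S_{n,p}\times\mathbb R^{p\times p}\to\mathbb S^p$ such that, for every $f$, the matrix $\Theta(X,X^\top\nabla f(X))$ is a multiplier at every stationary point $X$.*

**Definition 2.2.** *A **linear formula** for $r$ consists of a linear map $\mathcal A:\mathbb R^{p\times p}\to\mathbb S^p$ that is the identity on $\mathbb S^p$, and a Lipschitz map $\Lambda_r$, such that*

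$$\mathcal A(X^\top D)=\Lambda_r(X)\quad\text{for all }X\in\mathbb R^{n\times p},\ D\in\partial r(X).$$

Given a linear formula, multiply (2.1) by $X^\top$ and apply $\mathcal A$. This yields the closed-form multiplier

$$\Lambda(X)=\mathcal A(X^\top\nabla f(X))+\Lambda_r(X). \tag{2.2}$$

We first show that nonlinear formulas cover no further regularizers.

**Lemma 2.3.** *If $n>p(p+1)/2$ and $r$ has a closed-form multiplier, then $r$ has a linear formula.*

*Proof.* Let $\mathcal D$ be the set of nonzero points where $\phi$ is differentiable. On $\mathcal D$ define $J(x)=x\nabla\phi(x)^\top$, which is positively homogeneous of degree one. Consider the subspace

$$\mathfrak l=\{T\in\mathbb R^{p\times p}:\langle T,J(\cdot)\rangle\text{ is Lipschitz on }\mathcal D\}.$$

We claim that $\Phi(\mathfrak l)=\mathbb S^p$. Suppose instead that some $S\in\mathbb S^p$ with $\|S\|=1$ is orthogonal to $\mathfrak l$. Put

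$$\mathcal E=\left\{\frac{J(a)-J(b)}{\|a-b\|}:a,b\in\mathcal D,\ a\ne b\right\},$$

and note that $\mathcal E=-\mathcal E$. A matrix strictly separating a multiple of $S$ from the closed convex hull of $\mathcal E$ would belong to $\mathfrak l$ without being orthogonal to $S$. Hence this closed hull contains the line $\mathbb RS$. By symmetry, $0$ is in the relative interior of $\operatorname{conv}\mathcal E$, so $\operatorname{conv}\mathcal E$ itself contains the line [10, Theorem 6.1].

Fix $t>0$ and write $tS$ as a convex combination of finitely many elements of $\mathcal E$. Among the convex combinations of these elements that are symmetric matrices, maximize $\langle S,\cdot\rangle$. This linear program has $1+p(p-1)/2\le n-p$ equality constraints. It therefore has a solution with at most $n-p$ positive coefficients. Splitting terms if needed, and rescaling each pair by homogeneity, we obtain $a_j,b_j\in\mathcal D$ with

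$$N:=\sum_{j=1}^{n-p}\gamma_j\big(J(a_j)-J(b_j)\big)\in\mathbb S^p,\qquad\|N\|\ge t,\qquad\sum_{j=1}^{n-p}\gamma_j\|a_j-b_j\|=1.$$

Let $A$ and $B$ have rows $a_j^\top$ and $b_j^\top$. For an orthogonal $p\times p$ matrix $R$ and $\epsilon=1/k$, with $k$ a large integer, define the feasible points

$$X_\epsilon=\begin{bmatrix}\epsilon A\\R(I_p-\epsilon^2A^\top A)^{1/2}\end{bmatrix},\qquad Y_\epsilon=\begin{bmatrix}\epsilon B\\R(I_p-\epsilon^2B^\top B)^{1/2}\end{bmatrix}.$$

By Alexandrov's theorem [11, Theorem 13.51], almost every $x\in\mathcal D$ satisfies $\nabla\phi(y)-\nabla\phi(x)=O(\|y-x\|)$ as $y\to x$ in $\mathcal D$. The exceptional points and the complement of $\mathcal D$ form cones of measure zero. Each row of a Haar-distributed $R$ is uniform on the sphere. We may thus fix $R$ so that its rows have the Alexandrov property and all rows of every $X_\epsilon,Y_\epsilon$ lie in $\mathcal D$.

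With $K(X)=X^\top\nabla r(X)=\sum_i\gamma_iJ(X_{i\cdot}^\top)$, this gives

$$K(X_\epsilon)-K(Y_\epsilon)=\epsilon N+O(\epsilon^2),\qquad\|X_\epsilon-Y_\epsilon\|\le\frac{\epsilon}{\min_i\gamma_i}+O(\epsilon^2). \tag{2.3}$$

Suppose $r$ is differentiable at $X\in\mathcal S_{n,p}$, and let $\Lambda\in\mathbb S^p$. For the linear objective with gradient $X\Lambda-\nabla r(X)$, the only multiplier at $X$ is $\Lambda$. Consequently

$$\Theta\big(X_\epsilon,\epsilon N-K(X_\epsilon)\big)=\epsilon N,\qquad\Theta\big(Y_\epsilon,-K(Y_\epsilon)\big)=0.$$

Once $\epsilon\|N\|\le1$, these arguments lie in a compact set independent of $t$. Let $L_\Theta$ be a Lipschitz constant of $\Theta$ there. Subtracting, using (2.3), and letting $\epsilon\to0$, we get $t\le L_\Theta/\min_i\gamma_i$. Since $t$ was arbitrary, this contradiction proves the claim.

Choose a linear right inverse $\mathbb S^p\to\mathfrak l$ of $\Phi$, and let $\mathcal A:\mathbb R^{p\times p}\to\mathbb S^p$ be its adjoint. Then $\mathcal A$ is the identity on $\mathbb S^p$, and $\mathcal A\circ J$ extends to a Lipschitz map $\Lambda_\phi$ on $\mathbb R^p$. Every subgradient is a convex combination of limits of gradients [10, Theorem 25.6]. Hence $\mathcal A(xd^\top)=\Lambda_\phi(x)$ for all $d\in\partial\phi(x)$. Summing over the rows gives a linear formula. □

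### 2.2. Nested Structure

The next lemma does not use row separability. Its first step follows von Neumann's commutator argument for matrix groups [13].

**Lemma 2.4.** *Let $r$ be any seminorm on $\mathbb R^{n\times p}$ with a linear formula. There is a Lie algebra $\mathfrak g\subseteq\mathbb R^{p\times p}$ with $\Phi(\mathfrak g)=\mathbb S^p$ such that, for all $X$ and all $T\in\mathfrak g$, the value $\langle D,XT\rangle$ is independent of $D\in\partial r(X)$.*

*Proof.* For invertible $Q$, let $\omega(Q)$ be the Lipschitz constant of $e_Q(X)=r(XQ)-r(X)$. The identities

$$e_{Q_1Q_2}(X)=e_{Q_1}(X)+e_{Q_2}(XQ_1),\qquad e_{Q^{-1}}(X)=-e_Q(XQ^{-1})$$

give

$$\omega(Q_1Q_2)\le\omega(Q_1)+\|Q_1\|_2\,\omega(Q_2),\qquad\omega(Q^{-1})\le\|Q^{-1}\|_2\,\omega(Q). \tag{2.4}$$

Let $\mathfrak g$ consist of those $T$ for which there are matrices $Q(t)=I_p+tT+o(t)$ with $\omega(Q(t))\to0$ as $t\downarrow0$. By (2.4), taking products and inverses and rescaling $t$ shows that $\mathfrak g$ is a subspace. For $T_1,T_2\in\mathfrak g$ and $s=\sqrt t$,

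$$Q_1(s)Q_2(s)Q_1(s)^{-1}Q_2(s)^{-1}=I_p+t[T_1,T_2]+o(t).$$

By (2.4) again, $[T_1,T_2]\in\mathfrak g$. Thus $\mathfrak g$ is a Lie algebra.

For $T\in\mathfrak g$ and $Q=Q(t)$, we have

$$|r(XQ)-2r(X)+r(XQ^{-1})|=|e_Q(X)-e_Q(XQ^{-1})|\le\omega(Q)\|X-XQ^{-1}\|=o(t).$$

Hence $r'(X;XT)+r'(X;-XT)=0$. This says that the maximum and minimum of $\langle D,XT\rangle$ over $\partial r(X)$ agree.

Finally, let $S\in\mathbb S^p$ and $T=\mathcal A^*S$. Since $\mathcal A$ fixes $\mathbb S^p$, we have $\Phi(T)=S$. The linear formula gives

$$r(Xe^{tT})-r(X)=\int_0^t\langle S,\Lambda_r(Xe^{sT})\rangle\,ds.$$

As $\Lambda_r$ is Lipschitz, $\omega(e^{tT})=O(t)$, and so $T\in\mathfrak g$. □

The following fact belongs to the classical theory of cocompact subgroups; compare [14]. We include a direct proof.

**Lemma 2.5.** *If a Lie algebra $\mathfrak g\subseteq\mathbb R^{p\times p}$ satisfies $\Phi(\mathfrak g)=\mathbb S^p$, then there is an orthonormal basis $u_1,\dots,u_p$ with $u_ku_j^\top\in\mathfrak g$ for all $k\le j$.*

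*Proof.* The group $\mathcal H=\{Q:Q\mathfrak gQ^{-1}=\mathfrak g\}$ contains $e^T$ for every $T\in\mathfrak g$. Put $\mathcal O=\{Q^\top Q:Q\in\mathcal H\}$. The map $T\mapsto(e^T)^\top e^T$ from $\mathfrak g$ to $\mathbb S^p$ has the surjective derivative $2\Phi$ at $0$, so $\mathcal O$ contains a neighborhood of $I_p$.

Since $Q^\top\mathcal OQ=\mathcal O$ for $Q\in\mathcal H$, there is $\delta\in(0,1)$ such that

$$B\in\mathcal O,\quad(1-\delta)B\preceq B'\preceq(1+\delta)B\quad\Longrightarrow\quad B'\in\mathcal O.$$

Any $B\succ0$ is reached from $I_p$ through the matrices $B^{j/k}$, $0\le j\le k$, with $k$ large. Hence $\mathcal O$ contains all positive definite matrices, and every invertible matrix equals $UQ$ with $U$ orthogonal and $Q\in\mathcal H$. Every conjugate of $\mathfrak g$ is therefore an orthogonal conjugate. In particular, the conjugates form a compact subset of the Grassmannian.

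Let $\Delta=\operatorname{Diag}(2,4,\dots,2^p)$. Conjugation by $e^{t\Delta}$ multiplies $E_{ij}$ by $e^{t(2^i-2^j)}$. For $i\ne j$ these exponents are distinct and nonzero. Order the matrix units by nonincreasing exponent and take a basis of $\mathfrak g$ in echelon form. After conjugation and normalization, each basis element converges, as $t\to\infty$, to a multiple of some $E_{ij}$ or to a diagonal matrix. The limits are linearly independent because their leading positions differ. By compactness, their span $\mathfrak g_\infty$ is an orthogonal conjugate of $\mathfrak g$.

It follows that $\mathfrak g_\infty$ is a Lie algebra with $\Phi(\mathfrak g_\infty)=\mathbb S^p$. Given the form of its basis, it contains all diagonal matrices and at least one of $E_{ij},E_{ji}$ for each $i\ne j$. The relation "$E_{ij}\in\mathfrak g_\infty$" on indices is thus total. It is transitive because $[E_{ij},E_{jk}]=E_{ik}$ for distinct $i,j,k$. After a permutation of the indices, $\mathfrak g_\infty$ contains all upper triangular matrices. □

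We call $\phi$ **nested** if there is an orthonormal basis $u_1,\dots,u_p$ such that, for every $x$ and $k$,

$$u_k^\top x\ne0\quad\Longrightarrow\quad V(x)\subseteq\operatorname{span}\{u_1,\dots,u_{k-1}\}. \tag{2.5}$$

**Theorem 2.6.** *If $n>p(p+1)/2$ and $r$ has a closed-form multiplier, then $\phi$ is nested.*

*Conversely, suppose $\phi$ is nested and use the basis in (2.5) as coordinates. Then $\Lambda_r(X):=\Psi(X^\top D)$ is independent of $D\in\partial r(X)$ and continuous in $X$. At every stationary point, the unique multiplier is $\Psi(X^\top\nabla f(X))+\Lambda_r(X)$.*

*Proof.* By Lemmas 2.3–2.5, there is an orthonormal basis for which $u_k^\top X^\top Du_j$ is independent of $D\in\partial r(X)$ whenever $k\le j$. Take $X$ with first row $x^\top$ and all other rows zero. Then $(u_k^\top x)(u_j^\top v)=0$ for all $v\in V(x)$ and $k\le j$, which is (2.5).

Conversely, (2.5) says that $xv^\top$ is strictly lower triangular for $v\in V(x)$, so $\Psi(xv^\top)=0$. Thus $\Lambda_r$ is well defined. It is continuous because $\partial r$ is bounded and has a closed graph. The multiplier formula follows from (2.1). □

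For the norm (1.3), the inclusion in (2.5) is an equality when $k$ is the first nonzero position of $x$. The next corollary therefore shows that (2.5) cannot be strengthened.

**Corollary 2.7.** *Let $\phi(x)=\sum_{j=1}^m\|B_jx\|_2$. If the subspaces $\ker B_j$ form a chain under inclusion, then $r$ has a linear formula. If they do not and $n>p(p+1)/2$, then $r$ has no closed-form multiplier.*

*Proof.* For a chain, choose orthonormal coordinates in which each kernel has the form $\{x:x_{[k]}=0\}$. Consider one term $\|Bx\|$ and put $y=x_{[k]}$. Its subgradients $d$ satisfy $d=d_{[k]}$, so $\Psi(xd^\top)=\Psi(yd^\top)$. This is zero if $y=0$, and equals $\Psi(yy^\top B^\top B)/\|By\|$ otherwise. As a function of $y$, it is positively homogeneous of degree one and smooth away from zero, hence Lipschitz. Summation gives a linear formula, which for (1.3) is (1.6).

Conversely, a closed-form multiplier implies (2.5). Suppose $\ker B_j\ne\{0\}$, and let $k$ be the least index with $u_k\not\perp\ker B_j$. Then $\ker B_j\subseteq\operatorname{span}\{u_k,\dots,u_p\}$. For $x\in\ker B_j$ with $u_k^\top x\ne0$, we also have

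$$(\ker B_j)^\perp\subseteq V(x)\subseteq\operatorname{span}\{u_1,\dots,u_{k-1}\}.$$

Hence $\ker B_j=\operatorname{span}\{u_k,\dots,u_p\}$, and the kernels form a chain. □

When the columns are treated symmetrically, only row sparsity remains.

**Corollary 2.8.** *Let $n>p(p+1)/2$, and let $\phi$ be invariant under permutations and sign changes of the coordinates. Then $r$ has a closed-form multiplier if and only if $\nabla\phi$ exists and is Lipschitz on the unit sphere. For $\phi=\|\cdot\|_q$, this means $2\le q<\infty$.*

*Proof.* If the gradient is Lipschitz on the sphere, then $J$ is Lipschitz and $\mathcal A=\Phi$ gives a linear formula.

For the converse, the space $\mathfrak l$ in Lemma 2.3 is invariant under conjugation by signed permutations. Take $T\in\mathfrak l$ with $\Phi(T)=E_{ij}+E_{ji}$, and average $\sigma_i\sigma_j\operatorname{Diag}(\sigma)T\operatorname{Diag}(\sigma)$ over $\sigma\in\{\pm1\}^p$. For $i=j$ the result is $2E_{ii}$. For $i\ne j$ it is $T_{ij}E_{ij}+T_{ji}E_{ji}$, and adding its conjugate by the transposition of $i$ and $j$ gives $2(E_{ij}+E_{ji})$.

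Thus $\mathbb S^p\subseteq\mathfrak l$, and we may take $\mathcal A=\Phi$ in Lemma 2.3. For a unit vector $x$, every $d\in\partial\phi(x)$ then equals $2\Lambda_\phi(x)x-\phi(x)x$, which is Lipschitz on the sphere. □

**Remark 2.9.** The Lipschitz requirement in Theorem 2.6 cannot be replaced by continuity. With $p=3$ and indices modulo 3, let

$$\phi(x)=c\|x\|+\sum_{i=1}^3\big(x_{i+1}^2+x_{i+2}^4/\|x\|^2\big)^{1/2}.$$

The $i$-th summand is the maximum of $sx_{i+1}+tx_{i+2}^2/\|x\|$ over $s^2+t^2\le1$. For large $c$, adding $c\|x\|/3$ makes all these functions convex, so $\phi$ is a norm. It is nonsmooth exactly on the three axes, with $V(e_i)=\mathbb Re_{i+1}$. Overwriting the entries $(1,2),(2,3),(3,1)$ of $X^\top(\nabla f(X)+D)$ by their mirror images gives a continuous multiplier formula. Yet $\phi$ is not nested, since (2.5) confines all nonsmooth points to the plane $u_1^\perp$.

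### 2.3. Equivalence

We now adapt the argument of [15] to an arbitrary linear formula. Let $\Lambda$ be given by (2.2), and introduce the following constants, all independent of $\beta$:

- $\kappa\ge1$, the operator norm of $\mathcal A$, which is $\sqrt2$ for $\Psi$;
- $M_1=\max_{X\in\mathcal M}\|\Lambda(X)\|_2$;
- $L_1$, a Lipschitz constant of $\Lambda$ on $\mathcal M$;
- $C_1$, the maximum minus the minimum of $F-\frac12\langle\Lambda,C\rangle$ on $\mathcal M$.

In this subsection we assume

$$\beta>\max\{4\kappa M_1,\ 20\kappa L_1,\ 64C_1\}. \tag{2.6}$$

The last bound gives, for any $X^0\in\mathcal S_{n,p}$,

$$X\in\mathcal M,\quad h(X)\le h(X^0)\quad\Longrightarrow\quad\|C(X)\|<1/4. \tag{2.7}$$

Put $\psi_X(Y)=f(Y)-\frac12\langle\Lambda(X),C(Y)\rangle+\frac\beta4\|C(Y)\|^2$ and

$$G(X):=\nabla\psi_X(X)=\nabla f(X)-X\Lambda(X)+\beta XC(X).$$

Then

$$h(Y)=\psi_X(Y)+r(Y)-\tfrac12\langle\Lambda(Y)-\Lambda(X),C(Y)\rangle. \tag{2.8}$$

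**Lemma 2.10.** *For $X\in\Omega$ and $D\in\partial r(X)$, we have $\|C(X)\|\le\frac{5\kappa}\beta\|G(X)+D\|$.*

*Proof.* Write $C=C(X)$. By (2.2),

$$\mathcal A\big(X^\top(G(X)+D)\big)=\beta(I_p+C)C-\mathcal A(C\Lambda(X)).$$

The right side has norm at least $(\beta/2-\kappa M_1)\|C\|\ge\beta\|C\|/4$. The left side has norm at most $\kappa\sqrt{3/2}\,\|G(X)+D\|$. □

**Theorem 2.11.** *Suppose $r$ has a linear formula and (2.6) holds. In the region $\|C(X)\|<1/2$, the Clarke stationary points of $h$ are exactly the stationary points of (1.1). Moreover, (1.5) is exact.*

*Proof.* The last term of (2.8) has Lipschitz modulus at most $L_1\|C(X)\|/2$ at $Y=X$. At feasible points this gives $\partial h(X)=G(X)+\partial r(X)$, so the two notions of stationarity agree there.

At any stationary point of $h$ in the stated region, some $D\in\partial r(X)$ satisfies $\|G(X)+D\|\le L_1\|C(X)\|/2$. Lemma 2.10 gives $\|C(X)\|\le\|C(X)\|/8$, so $X$ is feasible. By (2.7), every global minimizer of (1.5) is such a point. Since $h=F$ on $\mathcal S_{n,p}$, the model is exact. □

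### 2.4. Arbitrary Multiplier Functions

We next allow any continuous $\Lambda$ in (1.5), with no restriction on how it depends on $f$.

**Definition 2.12.** *The seminorm $\phi$ is **degenerate with $m$ rows** if there are $W\in\mathcal S_{m,p}$, with rows $w_i^\top$, and a nonzero $S\in\mathbb S^p$ such that $Sw_i\in V(w_i)$ for all $i$. It is **nondegenerate** if this holds for no $m$.*

A degenerate seminorm is degenerate with at most $p(p+1)/2$ rows: apply Carathéodory's theorem for cones to $I_p=\sum_iw_iw_i^\top$ and rescale the rows. Also, $V(w_i)\perp w_i$ implies

$$\operatorname{tr}S=\sum_iw_i^\top Sw_i=0. \tag{2.9}$$

Our negative result concerns all penalty terms $P$ that satisfy, for some matrix $A$,

$$P(X)=\langle A,C(X)\rangle+o(\|C(X)\|)\quad\text{as }X\to X^*. \tag{2.10}$$

This includes $P=h-F$ for every continuous $\Lambda$ and every $\beta$. It also includes every $C^1$ function vanishing on $\mathcal S_{n,p}$. Indeed, apply the mean value theorem between $X$ and the feasible point $X(X^\top X)^{-1/2}$, whose difference is $\frac12X^*C(X)+o(\|C(X)\|)$.

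Anitescu [1] gave a nonlinear program with quadratic growth for which no single multiplier certifies second-order optimality. We produce that phenomenon from any degeneracy of $\phi$.

**Theorem 2.13.** *Suppose $\phi$ is degenerate with $m$ rows and $n\ge m+p$. There is a convex quadratic $f$ such that:*

1. *Problem (1.1) has a unique global minimizer $X^*$, and $F(X)\ge F(X^*)+c\|X-X^*\|^2$ on $\mathcal S_{n,p}$ for some $c>0$.*
2. *For every $P$ satisfying (2.10), the point $X^*$ is not a local minimizer of $F+P$, even on the sphere $\|X\|^2=p$.*

*Proof.* Pad $W$ with zero rows so that $m=n-p$. Write $X=[Y;Z]$, where $Z$ has rows $z_1^\top,\dots,z_p^\top$, and let $r_1(Y)$ be the contribution of $Y$ to $r$.

*The block $Y$.* Choose $D$ in the relative interior of $\partial r_1(W)$, and scale $S$ so that $D\pm WS\in\partial r_1(W)$. Then $r_1(Y)-\langle D,Y\rangle\ge|\langle WS,Y\rangle|$. By (2.9),

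$$\langle S,Y^\top Y-I_p\rangle=2\langle WS,Y\rangle+\langle S,(Y-W)^\top(Y-W)\rangle.$$

Hence $F_1(Y):=r_1(Y)-\langle D,Y\rangle+(1+\frac12\|S\|_2)\|Y-W\|^2$ satisfies

$$F_1(Y)\ge\tfrac12|\langle S,Y^\top Y-I_p\rangle|+\|Y-W\|^2. \tag{2.11}$$

*The block $Z$.* Degeneracy implies $\phi\not\equiv0$. A generic orthonormal basis $u_1,\dots,u_p$ therefore has $u_j^\top Su_j\ne0$ and $\phi(u_j)>0$ for all $j$. Choose $d_j\in\partial\phi(u_j)$ and define

$$t_j=\frac{d_j^\top z_j}{\phi(u_j)},\qquad q(Z)=\sum_j\|z_j-t_ju_j\|^2+\sum_{i<j}t_it_j,\qquad g(Z)=q(Z)+\tfrac12|\langle S,Z^\top Z\rangle|.$$

On the closed cone $\mathcal K=\{Z:t_1,\dots,t_p\ge0\}$ we have $g\ge0$. If $g(Z)=0$ there, then $z_j=t_ju_j$ for all $j$ and at most one $t_j$ is nonzero. The last term of $g$ then forces $Z=0$. By homogeneity, $g(Z)\ge2\epsilon\|Z\|^2$ on $\mathcal K$ for some $\epsilon>0$.

Replacing each $z_j$ by $z_j+(t_j)_-u_j$ moves $Z$ into $\mathcal K$. Local Lipschitz continuity thus gives $L>0$ with

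$$g(Z)\ge2\epsilon\|Z\|^2-L\sum_j(t_j)_-\qquad\text{whenever }\|Z\|_2\le1. \tag{2.12}$$

Choose $\tau\in(0,1]$ with $\tau L\le2\min_j\gamma_{m+j}\phi(u_j)$, and set

$$F(X)=F_1(Y)+\sum_j\gamma_{m+j}\big(\phi(z_j)-d_j^\top z_j\big)+\tau\big(q(Z)-\epsilon\|Z\|^2\big).$$

Then $f=F-r$ is quadratic.

*Optimality.* We have $\phi(z_j)-d_j^\top z_j\ge2\phi(u_j)(t_j)_-$. On $\mathcal S_{n,p}$ we also have $Y^\top Y-I_p=-Z^\top Z$. So (2.11) and (2.12) give, for feasible $X$,

$$F(X)\ge\|Y-W\|^2+\tau\epsilon\|Z\|^2.$$

This proves the first assertion with $X^*=[W;0]$ and $F(X^*)=0$.

*Failure of the penalty.* For small $s>0$, let $X_j(s)$ have $Y=\sqrt{1-s^2/p}\,W$ and $z_j=su_j$, with the other rows of $Z$ zero. Then $\|X_j(s)\|^2=p$, and

$$C(X_j(s))=s^2\big(u_ju_j^\top-I_p/p\big),\qquad F(X_j(s))=-\tau\epsilon s^2+O(s^4).$$

These $p$ constraint residuals sum to zero. By (2.10),

$$\sum_{j=1}^p(F+P)(X_j(s))=-p\tau\epsilon s^2+o(s^2)<0$$

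for small $s$. Since $(F+P)(X^*)=0$, the second assertion follows.

Finally, adding a large multiple of $\|X\|^2-p$ makes $f$ convex and changes none of the values used above. □

The converse is in the spirit of the constructions under nondegeneracy in [6, 17].

**Theorem 2.14.** *Suppose $\phi$ is nondegenerate. For every $f$ there is a continuous $\Lambda:\mathbb R^{n\times p}\to\mathbb S^p$ such that (1.5) is exact for all $\beta>0$.*

*Proof.* Let $F^*$ be the optimal value and $\bar X$ a global minimizer. Put $\mathcal V=\operatorname{span}(\partial r(\bar X)-\partial r(\bar X))$. Nondegeneracy says that $\bar XS\in\mathcal V$ with $S\in\mathbb S^p$ forces $S=0$. Hence the multiplier $\bar\Lambda$ at $\bar X$ is unique. Taking adjoints, the map $H\mapsto\Phi(\bar X^\top H)$ sends $\mathcal V^\perp$ onto $\mathbb S^p$. Choose a subspace $\mathcal U\subseteq\mathcal V^\perp$ on which it is bijective.

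By the implicit function theorem, each $X$ near $\bar X$ can be written as $X'+H$ with $X'\in\mathcal S_{n,p}$ and $H\in\mathcal U$, where $H\to0$ as $X\to\bar X$. Then $C(X)=2\Phi(\bar X^\top H)+o(\|H\|)$, so $\|H\|=O(\|C(X)\|)$.

Any $D'\in\partial r(X')$ is within $o(1)$ of $\partial r(\bar X)$, on which $\langle\cdot,H\rangle$ is constant. Therefore

$$\begin{aligned}F(X)&\ge F(X')+\langle\nabla f(\bar X)+D',H\rangle-o(\|H\|)\\&\ge F^*+\tfrac12\langle\bar\Lambda,C(X)\rangle-o(\|C(X)\|).\end{aligned} \tag{2.13}$$

On the compact set of global minimizers, the map $\bar X\mapsto\bar\Lambda$ is bounded and has a closed graph, so it is continuous. Extend it to a continuous map $\Lambda_0:\mathbb R^{n\times p}\to\mathbb S^p$ by Tietze's theorem. For infeasible $X$ put

$$\rho(X)=\frac{\big(F^*-F(X)+\frac12\langle\Lambda_0(X),C(X)\rangle\big)_+}{\|C(X)\|}.$$

By (2.13), $\rho$ tends to zero at every global minimizer. It vanishes near every other feasible point. Thus $\Lambda=\Lambda_0-2\rho C/\|C\|$, with $\Lambda=\Lambda_0$ on $\mathcal S_{n,p}$, is continuous. It gives $h\ge F^*+\frac\beta4\|C\|^2$ everywhere, which implies exactness. □

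**Corollary 2.15.** *Let $n\ge p(p+3)/2$. An exact model (1.5) with continuous $\Lambda$ exists for every $f$ if and only if $\phi$ is nondegenerate. For a group norm (1.2), the following are equivalent:*

1. *The groups form a chain under inclusion.*
2. *The regularizer has a closed-form multiplier.*
3. *Every $f$ admits an exact model (1.5) with Lipschitz $\Lambda$.*
4. *Every convex quadratic $f$ admits an exact model (1.5) with continuous $\Lambda$.*

*If the groups do not form a chain, the conclusion of Theorem 2.13 holds already for $n\ge2p$.*

*Proof.* The first statement combines Theorems 2.13 and 2.14 with the bound $m\le p(p+1)/2$.

Corollary 2.7, Lemma 2.3 and Theorem 2.11 give $1\Rightarrow2\Rightarrow3\Rightarrow4$. Suppose two groups $g,g'$ are incomparable, and pick $i\in g\setminus g'$ and $j\in g'\setminus g$. Then $e_j\in V(e_i)$ and $e_i\in V(e_j)$. Hence $W=I_p$ and $S=E_{ij}+E_{ji}$ show degeneracy with $p$ rows, and Theorem 2.13 rules out statement 4. □

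**Remark 2.16.** Outside the class (1.2), an exact model can exist without a closed form. Take $p=2$ and $\phi(x)=|x_1|+|x_1+x_2|$. Corollary 2.7 excludes a closed form for $n\ge4$. If $\phi$ were degenerate, $S$ would be invertible by (2.9). Every nonzero row of $W$ would then lie on one of the two nonsmooth lines of $\phi$. Both lines would occur, and $x^\top Sx$ would vanish on them. This is impossible, because the null lines of a nonzero trace-free form are orthogonal. So Theorem 2.14 applies.

## 3. Algorithm

### 3.1. Algorithm Framework

Given a linear formula, we use the proximal gradient iteration of [15] with (2.2) in place of (1.4).

**Algorithm 1.** Choose $X^0\in\mathcal S_{n,p}$ and a stepsize $\eta>0$. For $k=0,1,\dots$, compute

$$X^{k+1}=\arg\min_Y\ \langle G(X^k),Y\rangle+r(Y)+\frac1{2\eta}\|Y-X^k\|^2.$$

For the hierarchical norm (1.3), every step is explicit. The multiplier is (1.6). The proximal mapping applies group soft-thresholding to each row, once per group, from the smallest group to the largest [8].

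### 3.2. Global Convergence

The analysis follows that of [15], with Lemma 2.10 supplying the feasibility estimate. Let $L>0$ be a common Lipschitz constant on $\mathcal M$ of $G$ and of all $\nabla\psi_X$ with $X\in\mathcal M$. Let $M_2>0$ be at least $\max_{\mathcal M}\|G\|$ plus the Lipschitz constant of $r$.

**Theorem 3.1.** *Suppose $r$ has a linear formula, (2.6) holds, and $\eta\le\min\{1/L,\,1/(10M_2)\}$. The iterates of Algorithm 1 stay in $\Omega$, and all their accumulation points are stationary for (1.1). For each $N\ge1$, some $X\in\{X^1,\dots,X^N\}$ satisfies*

$$\operatorname{dist}\big(X\Lambda(X),\nabla f(X)+\partial r(X)\big)\le30\kappa\sqrt{\frac{C_1}{\eta N}},\qquad\|C(X)\|\le\frac{20\kappa}\beta\sqrt{\frac{C_1}{\eta N}}.$$

*Proof.* Assume inductively that $X=X^k\in\Omega$ and $h(X)\le h(X^0)$. Then $\|C(X)\|<1/4$ by (2.7). Put $Y=X^{k+1}$ and $H=Y-X$.

The proximal optimality condition gives $D:=-G(X)-H/\eta\in\partial r(Y)$. Hence $\|H\|\le\eta M_2\le1/10$, and

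$$\|C(Y)\|\le\frac14+\frac{\sqrt5}{10}+\frac1{100}<\frac12.$$

Thus $Y\in\Omega$. The Lipschitz continuity of $G$ and Lemma 2.10 give

$$\|G(Y)+D\|\le\frac{2\|H\|}\eta,\qquad\|C(Y)\|\le\frac{10\kappa\|H\|}{\beta\eta}. \tag{3.1}$$

By convexity, $r(Y)-r(X)\le\langle D,H\rangle$. Combining this with (2.8), (3.1) and the descent inequality for $\psi_X$, we obtain

$$h(Y)-h(X)\le\Big(-\frac1\eta+\frac L2+\frac{5\kappa L_1}{\beta\eta}\Big)\|H\|^2\le-\frac{\|H\|^2}{4\eta}.$$

This closes the induction and shows that $\sum_k\|X^{k+1}-X^k\|^2\le4\eta C_1$.

By (3.1),

$$\|\nabla f(Y)+D-Y\Lambda(Y)\|\le\frac{2\|H\|}\eta+\beta\sqrt{3/2}\,\|C(Y)\|\le\frac{15\kappa\|H\|}\eta.$$

Both residuals tend to zero, so accumulation points are stationary by the closedness of the graph of $\partial r$. Among the first $N$ steps, one has $\|H\|/\eta\le2\sqrt{C_1/(\eta N)}$, which gives the stated bounds. □

## 4. Conclusion

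The multiplier formula of [15] is the one-group case of a triangular formula for hierarchical norms. For $n>p(p+1)/2$, these norms have, up to rotation, the largest sets of nonsmooth directions that a closed-form multiplier permits. Among group norms, a single pair of incomparable groups rules out a general smooth exact penalty once $n\ge2p$, even if the penalty may be tailored to the instance.

Two limits of these results remain. For a general nested seminorm we obtain a continuous multiplier formula, and nestedness alone does not make it Lipschitz, as $\|\cdot\|_q$ with $1<q<2$ shows. Also, the quadratic in Theorem 2.13 is not of the PCA form $-\frac12\operatorname{tr}(X^\top MX)$. We do not know whether the same obstruction occurs within that smaller class.
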